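\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PO}{PO}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Analysis of SRPT with Bounded Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single processor with a buffer of $B$ bytes, fed by packets of at
most $L$ bytes that differ in the amount of processing they need. The objective
is to transmit as many bytes as possible. Kogan, L\'opez-Ortiz, Nikolenko,
Scalosub, and Segal showed that their push-out policy with
shortest-remaining-processing-time (SRPT) priorities is $(4L-2)$-competitive for
$B>2L$ and $2L$-competitive for $B>4L^2-2L$. We give a short proof, based on a
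single invariant, of the stronger bound $\max\{L,\,B/(B-2L+1)\}$ for every
$B\ge 2L$. The bound is tight when ties are broken by order of arrival.
\end{abstract}

\section{Introduction}

A packet in a network processor consumes two resources: memory while it waits,
and processing cycles before it can leave. The two demands need not be related,
since a short packet may call for encryption or inspection while a long one is
merely forwarded. When the buffer overflows, a policy must therefore decide
whether to keep the packets that are worth the most or those that will be ready
soonest.

Kogan et al.~\cite{KLNSS12} formalized this conflict and analyzed several
priority policies. Their central upper bound concerns the push-out policy $\PO$
with SRPT priorities, which serves the packet closest to completion and discards
the packets furthest from it. This order ignores sizes, so one expects $\PO$ to
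lose a factor of $L$, the maximal packet size. Their analysis guarantees a factor
between $2L-1$ and $4L-2$, depending on the buffer size, by means of an intricate
mapping between the buffers of $\PO$ and of an optimal schedule.

This raises two questions: is such a mapping needed, and what is the true ratio?
In this work we show that it suffices to compare two sums, and that this
comparison matches the natural lower bounds.

\section{Our Contributions}

For $B\ge 2L$, let
\[
  K=B-2L+1, \qquad c=\max\{L,\;B/K\}.
\]
We prove that $\PO$ with SRPT priorities is $c$-competitive on one processor,
under any tie-breaking rule (Theorem~\ref{t:upper}). This implies all three SRPT
upper bounds of~\cite{KLNSS12}, namely Theorem~5, Theorem~8, and Corollary~10
there (see Corollary~\ref{c:old}). If ties are broken by order of arrival, the
ratio is exactly $c$; in particular, it is then exactly $L$ whenever $L\ge2$ and
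$B\ge2L+2$. Table~\ref{tbl} compares the bounds.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|c|c|}\hline
Bound & Kogan et al.~\cite{KLNSS12}, $B>2L$ & This work, $B\ge2L$\\\hline
Lower (ties by arrival) & $L$ & $\max\{L,B/K\}$\\
Upper & $(2L-1)(N+1)/N\le 4L-2$ & $\max\{L,B/K\}$\\\hline
\end{tabular}
\caption{Competitive ratio of $\PO$ with SRPT priorities; here
$N=\lceil K/(2L-1)\rceil$.}\label{tbl}
\end{table}

The proof in~\cite{KLNSS12} partitions the optimal buffer into blocks, maps the
blocks to packets of $\PO$, shifts the mapping as packets arrive, and preserves a
termwise inequality between two ordered multisets. A second mapping is needed for
large buffers. Our proof replaces all of this with one induction
(Lemma~\ref{l:cover}). The idea is to count \emph{packets} on the optimal side
but \emph{bytes} on the side of $\PO$, charging each byte the entire residual
work of its packet. One byte of $\PO$ then pays for one optimal packet, which
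gives the term $L$. The first $K$ bytes of $\PO$ pay for a whole optimal buffer,
which gives the term $B/K$.

\section{Related Work}

The model, the policy, and the lower bound of $L$ are due to Kogan et
al.~\cite{KLNSS12}. A journal version appeared as~\cite{KLNSS16}; our theorem
numbers and comparisons refer to the arXiv text. We are not aware of an earlier
proof of the bound $c$. Before that work, Keslassy et al.~\cite{KKSS12} studied
heterogeneous processing for packets of unit size, where a push-out SRPT queue is
optimal. Chuprikov et al.~\cite{CNK15} combined heterogeneous processing with
packet values, and Cohen and Scalosub~\cite{CS17} considered packets whose
characteristics are initially unknown. Goldwasser~\cite{G10} surveys competitive
buffer management in general.

With an unbounded buffer, SRPT minimizes mean response time~\cite{S68}. Comparing
sums of ordered residual processing times is a classical way to analyze it; see
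Smith~\cite{S78}. To our recollection, sums of this kind also appear in the
unit-size analysis of~\cite{KKSS12}. We borrow that general idea. What we add is
the weighting of individual bytes and an invariant over all subsets of the
optimal buffer. No result of these papers is used in our proofs.

\section{Model Description and Algorithmic Framework}

We work in the model of~\cite{KLNSS12}. There is one processor and an initially
empty buffer of $B$ bytes. A packet $p$ arrives with a size
$\ell(p)\in\{1,\dots,L\}$ and needs between $1$ and $k$ processing cycles. We
write $r(p)$ for its \emph{residual work}, the number of cycles it still needs.
For a set $S$ of packets, $\ell(S)$ and $r(S)$ denote the corresponding sums.

Each time slot has three phases. First, packets with no residual work are
transmitted. Next, new packets arrive one by one, and the policy may reject them
or push out stored packets; a dropped packet never returns. Finally, at most one
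stored packet receives one cycle. A policy is \emph{$\alpha$-competitive} if, on
every arrival sequence, an optimal offline schedule $\OPT$ transmits at most
$\alpha$ times as many bytes as the policy does.

The policy $\PO$ keeps its packets in non-decreasing order of residual work,
stored contiguously in positions $1,2,\dots$, and always processes the first
packet. Ties are broken arbitrarily unless stated otherwise. Arrivals are handled
by Algorithm~\ref{alg:po}. After the loop at most $K+L-1=B-L$ positions are
occupied, so the next packet always fits.

\begin{algorithm}[ht]
\caption{$\PO(p)$ with SRPT priorities~\cite{KLNSS12}}\label{alg:po}
\begin{algorithmic}[1]
\State insert $p$ according to its residual work
\While{the first byte of the last packet is at a position greater than $K$}
  \State drop the last packet
\EndWhile
\end{algorithmic}
\end{algorithm}

We view a joint run of $\PO$ and $\OPT$ as a sequence of \emph{events} of three
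kinds:
(i)~\emph{insertion}, in which $\PO$ executes line~1 for a new packet and $\OPT$
makes its own decision on that packet;
(ii)~\emph{trimming}, in which $\PO$ executes the loop;
(iii)~\emph{service}, which consists of the processing phase of one slot and the
transmission phase of the next.
Between events, every stored packet has residual work at least~$1$.

\section{Useful Properties of Prefixes}

The \emph{weight} of a byte in the buffer of $\PO$ is the residual work of the
packet that contains it. For a set $T$ of such bytes, $w(T)$ is their total
weight. Thus $w(T)$ is the time needed to process $T$ if every byte were a
separate packet. A \emph{prefix} is the set of bytes in positions $1,\dots,j$,
for some $j\ge0$; it may end in the middle of a packet.

\begin{lemma}\label{l:prefix}
(a)~Among all sets of $j$ bytes in the buffer of $\PO$, the prefix has the least
weight.
(b)~Trimming removes none of the first $K$ bytes.
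(c)~Service lowers the weight of the bytes of a nonempty prefix by at least $1$
in total, where transmitted bytes count as~$0$.
\end{lemma}

\begin{proof}
(a)~Weights are non-decreasing along the buffer.
(b)~A dropped packet starts after position $K$.
(c)~The first byte belongs to the processed packet, and no weight increases.
\end{proof}

\section{Buffer Management with SRPT-based Priorities}

We begin with two inputs that explain the two terms of $c$, and then prove that
no input is worse.

\subsection{Lower bound}

\begin{theorem}\label{t:lower}
Let $B\ge2L$, and suppose that $\PO$ places a new packet behind all stored
packets with the same residual work. Then $\PO$ is not $\alpha$-competitive for
any $\alpha<c$.
\end{theorem}

\begin{proof}
All packets below need one cycle. If $B$ one-byte packets arrive in a single
slot, then $\OPT$ transmits $B$ bytes and $\PO$ transmits $K$. Hence
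$\alpha\ge B/K$.

The second input is essentially that of~\cite[Theorem~4]{KLNSS12}. Send $K$
one-byte packets in slot~$1$, and one such packet in each of the slots
$2,\dots,n$. End the arrivals of each of these $n$ slots with an $L$-byte packet.
That packet always finds $K$ bytes ahead of it and is dropped, so $\PO$ transmits
$K+n-1$ bytes. Accepting only the $L$-byte packets yields $nL$ bytes. Letting
$n\to\infty$ gives $\alpha\ge L$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:upper}
For $B\ge2L$ and any tie-breaking rule, $\PO$ with SRPT priorities is
$c$-competitive, where $c=\max\{L,\,B/(B-2L+1)\}$.
\end{theorem}

Let $O$ and $P$ be the numbers of bytes transmitted so far by $\OPT$ and $\PO$,
respectively. Let $S$ be a set of packets in the buffer of $\OPT$. A set $T$ of
bytes in the buffer of $\PO$ \emph{covers} $S$ if
\begin{align}
  w(T) &\le r(S), \label{e:work}\\
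  O+\ell(S) &\le c\,(P+|T|). \label{e:gain}
\end{align}
Informally, $\PO$ can finish $T$ no later than $\OPT$ can finish $S$, and doing
so keeps it within a factor $c$ of $\OPT$. We make two observations.
By Lemma~\ref{l:prefix}(a), a set that has a cover is also covered by a prefix.
Moreover, a cover of $S=\emptyset$ has weight $0$ and is therefore empty, so
\begin{equation}\label{e:goal}
  \text{if $\emptyset$ has a cover, then } O\le cP .
\end{equation}

\begin{lemma}\label{l:cover}
Initially and after every event, every set of packets in the buffer of $\OPT$ has
a cover.
\end{lemma}

\begin{proof}
We use induction on the number of events. Initially both buffers are empty,
$O=P=0$, and $\emptyset$ covers $\emptyset$. Assume the claim holds before an
event, and let $S$ be a set of packets held by $\OPT$ after it.

\medskip\noindent\textbf{Insertion of $p$.}
Let $T$ cover $S\setminus\{p\}$ before the event. If $p\notin S$, then $T$ still
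covers $S$. If $p\in S$, add one byte of $p$ to $T$. Both sides
of~\eqref{e:work} grow by $r(p)$. The left side of~\eqref{e:gain} grows by
$\ell(p)\le L\le c$, and the right side grows by $c$.

\medskip\noindent\textbf{Trimming.}
Let $T$ be a prefix that covers $S$ before the event. If $|T|\le K$, then $T$
survives by Lemma~\ref{l:prefix}(b). Otherwise its first $K$ bytes survive, and
they cover $S$. Indeed, they weigh at most $w(T)\le r(S)$. Also $O\le cP$
by~\eqref{e:goal} and the induction hypothesis, and $S$ fits in the buffer, so
\[
  O+\ell(S)\le cP+B\le c\,(P+K).
\]

\medskip\noindent\textbf{Service.}
Primes denote values after the event. Let $S^+$ consist of $S$ and the packet
that $\OPT$ transmits in this event, if there is one. Since $\OPT$ spends at most
one cycle,
\[
  r(S^+)\le r'(S)+1, \qquad O+\ell(S^+)=O'+\ell(S).
\]
Let $T$ be a prefix that covers $S^+$ before the event, and let $T'$ be the part
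of $T$ that remains in the buffer. The other bytes of $T$ were transmitted, so
$P'+|T'|\ge P+|T|$, and~\eqref{e:gain} holds for $S$ and $T'$. If $T$ is empty,
then~\eqref{e:work} is trivial. Otherwise Lemma~\ref{l:prefix}(c) gives
\[
  w'(T')\le w(T)-1\le r(S^+)-1\le r'(S). \qedhere
\]
\end{proof}

By Lemma~\ref{l:cover} and~\eqref{e:goal}, we have $O\le cP$ after every event.
This proves Theorem~\ref{t:upper}. The bounds of~\cite{KLNSS12} now follow by
arithmetic.

\begin{corollary}\label{c:old}
Let $B\ge2L$ and $N=\lceil (B-2L+1)/(2L-1)\rceil$. Then $\PO$ with SRPT
priorities is $2L$-competitive, $(4L-2)$-competitive, and
$\frac{(2L-1)(N+1)}{N}$-competitive. If $L\ge2$ and $B\ge2L+2$, it is
$L$-competitive.
\end{corollary}

\begin{proof}
We have $B/K=1+(2L-1)/K$. Since $K\ge1$, this gives $c\le2L\le4L-2$. Since
$1\le N\le K$, both $L$ and $B/K$ are at most $(2L-1)+(2L-1)/N$. Finally, if
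$K\ge3$ and $L\ge2$, then $B/K\le(2L+2)/3\le L$.
\end{proof}

\section{Conclusion}

A single invariant shows that, for $B\ge2L$, the push-out SRPT policy is
$\max\{L,B/(B-2L+1)\}$-competitive. This recovers the SRPT guarantees of Kogan et
al.\ and, when ties are broken by order of arrival, closes the gap between their
upper and lower bounds. The argument relies on the buffer being sorted by
residual work, and we make no claim about the two other priorities studied
in~\cite{KLNSS12}, which order packets by size and by the ratio of work to size.
It would be interesting to find comparable invariants for those priorities and
for queues with several processors.

\end{document}
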